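# Decision Aggregation beyond Quantal Response: The Cost of Not Knowing the Signal Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy experts can make a better group than perfectly rational ones. We ask which noise makes a group reliable under every signal structure, and how large the group must then be. There are $k$ states with a known prior, and signals are conditionally i.i.d. Each expert casts one of $M$ ballots through a common randomized function of her posterior. Neither this response function nor the aggregator may depend on the signal structure.

For $k\ge3$, no continuous response identifies the state under all structures that distinguish the states. This rules out softmax at every temperature. An explicit "ladder" response does succeed, using plurality voting.

Our main result concerns states whose signal distributions are at squared Hellinger distance at least $\varepsilon$, for small $\varepsilon$. With two states and $M\ge2$ ballots, $\Theta(\varepsilon^{-M/(M-1)})$ experts are necessary and sufficient. For any fixed $k$, fewer than $k$ ballots never suffice. For each integer $r\ge1$, the optimal group size is $\Theta(\varepsilon^{-1-1/r})$ on an explicit nonempty range of $M$. Every other $M\ge k$ is bracketed by two consecutive exponents.

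## 1 Introduction

A service has gone down. The cause is the disk, the network or the software, with equal probability. Each engineer on call runs one probe and votes for a cause. A probe times out with probability $0.4$, $0.6$ or $0$ under the three causes, and otherwise returns an error. The posterior is $(0.4,0.6,0)$ after a timeout and $(0.3,0.2,0.5)$ after an error.

Suppose the disk is at fault. Rational engineers never vote for it. Huang, Xia and Kong (2026) showed that quantal response, in which experts choose by softmax, can recover information lost in this way. Here it helps, but not enough: at every temperature the network gets more votes than the disk. A different kind of noise, the ladder defined in Section 3, puts the disk first.

| Expected vote share | Disk (true) | Network | Software |
|---|---|---|---|
| Perfectly rational | 0 | 0.400 | **0.600** |
| Sample from the posterior | 0.340 | **0.360** | 0.300 |
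| Ladder | **0.367** | 0.355 | 0.279 |

The ladder was not fitted to this example. It reads only the voter's posterior, and it works whenever different causes give different signal distributions. This matters for an expert such as a calibrated classifier, which can state its belief about the present case but has no model of what other experts might see.

This raises two questions. Which noise makes a group reliable when nobody knows the signal structure? With the best possible noise, how many extra experts does that ignorance cost?

### 1.1 Summary of Results

We assume a known prior, conditionally i.i.d. signals and a common response function. The following results make up Theorem 3.1.

- **Failure of Quantal Response.** With $k\ge3$ states, every continuous response with finitely many ballots confuses two states, whatever the aggregator. For softmax under a uniform prior, this happens at a fixed level of informativeness, independent of the temperature.

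- **A Jury Theorem for All Signal Structures.** Under the ladder response, the true state leads each rival in expected vote share by at least $2/(k(k-1))$ times their squared Hellinger distance. This constant is the best possible.

- **Ballots versus Experts.** An observer of all posteriors needs $\Theta(1/\varepsilon)$ experts. With finitely many ballots, we prove matching bounds $\Theta(\varepsilon^{-1-1/r})$ for fixed $k$ and small $\varepsilon$. The lower bounds hold for all response functions and all aggregators. The first cases are below.

| Experts needed | $\infty$ | $\varepsilon^{-2}$ | $\varepsilon^{-3/2}$ | $\varepsilon^{-4/3}$ | $\varepsilon^{-5/4}$ |
|---|---|---|---|---|---|
| Ballots, $k=2$ | 1 | 2 | 3 | 4 | 5 |
| Ballots, $k=3$ | 1–2 | 3 | 7–8 | 9 | 13–14 |
| Ballots, $k=5$ | 1–4 | 5–8 | 21–24 | 25–28 | 41–44 |

For example, on a binary question, allowing abstention lowers the optimal group size from $\varepsilon^{-2}$ to $\varepsilon^{-3/2}$.

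### 1.2 Related Work

**Robust Aggregation and Bounded Rationality.** Arieli, Babichenko and Smorodinsky (2018) and Arieli et al. (2023) study aggregators that do not know the signal structure. Kong, Wang and Wang (2024) find that base rate neglect can help such an aggregator. Our starting point is Huang, Xia and Kong (2026), who use the quantal response model of McKelvey and Palfrey (1995). For two states, they prove that majority voting minimizes worst-case regret at low rationality, and they exhibit a structure on which noise helps. They study more than two options experimentally. We optimize over the noise itself and require it to work on all structures.

**Jury Theorems.** Sincere voting need not aggregate information (Austen-Smith and Banks, 1996), although strategies fitted to the structure can (Barelli, Bhattacharya and Siga, 2022). Closest to our jury theorem, Chierichetti and Kleinberg (2012) construct a successful randomized plurality strategy for each given structure. For two signals they obtain a tight cubic dependence on $k$. Their two-signal strategy sums increments along an ordering of the states, as the ladder does, but it uses the full signal distributions. Another approach asks experts to predict each other's reports (Prelec, Seung and McCoy, 2017; Schoenebeck and Tao, 2021). Our experts need no such knowledge.

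**Testing with Few Messages.** Tsitsiklis (1988) studies decentralized detection with known distributions. For two known distributions, $M$ messages raise the sample size by a factor of at most $O(1+\log(1/\varepsilon)/M)$, and this is tight (Bhatt et al., 2021; Pensia, Jog and Loh, 2023; Kazemi, Pensia and Jog, 2025). We show that the factor becomes $\Theta(\varepsilon^{-1/(M-1)})$ when an expert knows only her posterior. İnan et al. (2022) allow an uninformed fusion center, but their sensors know their own distributions.

We borrow three standard techniques: convex envelopes over beliefs (Kamenica and Gentzkow, 2011), minimax tests between convex sets (see Goldenshluger, Juditsky and Nemirovski, 2015), and unbiased rounding to geometric levels (see Horváth et al., 2019).

## 2 Model Setup

There are $k\ge2$ states, and we write $D=k(k-1)$. In state $i$, each of $n$ experts independently draws a signal from a distribution $P_i$ on a finite set. After signal $s$, her *belief* is the vector $x$ with
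$$x_i=\frac{kP_i(s)}{P_1(s)+\dots+P_k(s)}.$$
We take the prior to be uniform, so the posterior is $p=x/k$. Under any other known prior of full support, the posterior and $x$ are continuous functions of each other. Only the two softmax formulas below depend on this choice.

Beliefs lie in $\mathcal X=\{x\ge0:\sum_i x_i=k\}$. Let $\mathcal X^\circ$ be the set of strictly positive beliefs, and let $\mathbf 1=(1,\dots,1)$.

We identify a *signal structure* with the law $\theta$ of $x$ when $s$ is drawn from $\frac1k\sum_iP_i$. Structures are then exactly the finitely supported distributions on $\mathcal X$ with mean $\mathbf 1$. Expectation in state $i$ is
$$\mathbb E_i[g]=\mathbb E_\theta[x_i\,g(x)].$$
The squared Hellinger distance between states $i$ and $j$ is
$$d_{ij}(\theta)=1-\sum_s\sqrt{P_i(s)P_j(s)}=\mathbb E_\theta[\phi_{ij}],\qquad \phi_{ij}(x)=\tfrac12\big(\sqrt{x_i}-\sqrt{x_j}\big)^2 .$$
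Both expressions are linear in $\theta$. A structure is *informative* if $d_{ij}>0$ for all $i\ne j$. Let $\Theta_\varepsilon$ be the convex set of structures with $d_{ij}\ge\varepsilon$ for all $i\neq j$.

A *response* with $M$ ballots is any function $\psi:\mathcal X\to\Delta([M])$. Experts randomize independently, casting ballot $m$ with probability $\psi_m(x)$. The ballot distribution in state $i$ is $q_i(\theta)=\mathbb E_i[\psi]$. Two softmax responses with $M=k$ are:

- *logit quantal response*, $\psi_i\propto e^{2\lambda p_i}$, where $\lambda=\infty$ means perfect rationality with uniform tie-breaking;
- *temperature sampling*, $\psi_i\propto p_i^{\beta}$, where $1/\beta$ is the temperature.

### 2.1 Decision Aggregation

An *aggregator* is a possibly randomized map from $[M]^n$ to $[k]$. We judge it against the true state. Regret against an observer of the same ballots would not be a useful design criterion here, since a constant response has zero regret when the prior is known.

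**Robust Group Size.** Let $N_\psi(\varepsilon)$ be the least $n$ for which some aggregator is correct with probability at least $3/4$, in every state and for every $\theta\in\Theta_\varepsilon$. It is $\infty$ if no such $n$ exists. Define
$$N(k,M,\varepsilon)=\min\{N_\psi(\varepsilon):\psi\text{ has }M\text{ ballots}\}.$$
The response and the aggregator may depend on $\varepsilon$, but not on $\theta$.

**Confusion.** A response *confuses two states* if $q_i(\theta)=q_j(\theta')$ for some $i\ne j$ and some informative $\theta,\theta'$. No number of ballots can distinguish these two situations, so $N_\psi(\varepsilon)=\infty$ for all small $\varepsilon$.

## 3 Theoretical Results

**Ladders.** Fix a *gap function* $\delta:[0,1]\to[0,1]$ with $\delta(1)=0$. Given a belief, sort the states so that $x_{(1)}\ge\dots\ge x_{(k)}$. Assign them heights by
$$y_{(k)}=0,\qquad y_{(l)}-y_{(l+1)}=\delta\big(x_{(l+1)}/x_{(l)}\big),$$
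reading $0/0$ as $1$. Tied states get equal heights. With $\bar y$ the average height, vote for state $i$ with probability
$$\psi_i(x)=\frac1k+\frac2D\,(y_i-\bar y).$$
Every gap is at most $1$, so $|y_i-\bar y|\le(k-1)/2$. Hence $\psi$ is a response and $0\le\psi_i\le2/k$. The *square-root ladder*, used in the introduction, has $\delta(z)=1-\sqrt z$.

**Ballot Ranges.** Let $B=\max\{k,\lceil 3D/8\rceil\}$. For an integer $r\ge1$, put $J=\lfloor r/2\rfloor$ and
$$[M_r^-,M_r^+]=\begin{cases}[JD+1,\ JD+k-1],& r\text{ even},\\ [JD+k,\ JD+B],& r\text{ odd}.\end{cases}$$

**Theorem 3.1 (Main Theorem).** *In the model of Section 2, the following hold.*

1. ***Failure of Quantal Response.*** *Every deterministic response confuses two states. If $k\ge3$, so does every continuous response. Moreover, if $k\ge3$, then $N_\psi(1/50)=\infty$ for logit quantal response with any $\lambda\in[0,\infty]$ and for temperature sampling with any $\beta\in(0,\infty)$.*

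2. ***A Jury Theorem for All Signal Structures.*** *For the square-root ladder, every structure $\theta$ and all $i\ne j$,*
$$\mathbb E_i[\psi_i-\psi_j]\ \ge\ \frac{2}{D}\,d_{ij}(\theta).$$
*No response with $k$ ballots satisfies this with a larger constant. On $\Theta_\varepsilon$, plurality voting with this ladder errs with probability at most $(k-1)\exp(-n\varepsilon^2/(2k^3))$.*

3. ***Ballots versus Experts.*** *There are $c,C,\varepsilon_0>0$, depending only on $k$, such that for all $0<\varepsilon\le\varepsilon_0$ and all $r\ge1$,*
$$\begin{aligned}
N(k,M,\varepsilon)&=\infty&&\text{if }M<k,\\
N(k,M,\varepsilon)&\le C\,\varepsilon^{-1-1/r}&&\text{if }M\ge M_r^-,\\
N(k,M,\varepsilon)&\ge c\,\varepsilon^{-1-1/r}&&\text{if }M\le M_r^+ .
\end{aligned}$$

For $k=2$ we have $M_r^-=M_r^+=r+1$. Therefore
$$N(2,M,\varepsilon)=\Theta\big(\varepsilon^{-M/(M-1)}\big)\qquad\text{for every }M\ge2,$$
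with absolute constants.

For $k\ge3$, a value of $M$ between the $r$-th and $(r+1)$-st ranges has lower exponent $1+\frac1{r+1}$ and upper exponent $1+\frac1r$. Both equal $1+\binom k2/M+O_k(M^{-2})$. Since the constants do not depend on $r$, it also follows that $\Theta_k(\log(1/\varepsilon))$ ballots are necessary and sufficient for a group of size $O_k(1/\varepsilon)$.

**Proof Sketch of Theorem 3.1.** The full proof is in Appendix A. It has four steps.

1. **An Envelope Condition.** Suppose a response never confuses states $i$ and $j$. Then some affine function of it lies between $1-x_j/x_i$ and $x_i/x_j-1$. An expert must therefore react to the ratio $x_i/x_j$ even when she is almost sure of a third state. No continuous response can do this.

2. **The Ladder.** Adding gaps along the sorted order meets the envelope conditions of all pairs at once.

3. **From Aggregators to Estimators.** Any successful aggregator for $n$ experts yields, from a single ballot, approximately unbiased estimators of all the contrasts $v_{ij}=(x_i-x_j)/(x_i+x_j)$. On a fixed neighborhood of $\mathbf 1$, their second moments are $O(K(v_{ij}^2+\varepsilon))$, where $K=O(n\varepsilon)$.

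4. **Counting Ballots.** A ballot can help with such estimates only over a range of contrasts of ratio $O(K)$. A random-cut argument shows that each range well above $\sqrt\varepsilon$ needs $D$ ballots of its own. Covering all contrasts from $\sqrt\varepsilon$ to a constant gives the lower bound. Randomized rounding, combined with a clipped ladder, matches it.

## 4 Discussion and Future Work

With finitely many ballots and an unknown signal structure, randomness is necessary for reliable aggregation. With three or more states its shape also matters: no temperature makes softmax reliable on every structure, while the ladder needs no tuning. This is a worst-case statement. It is consistent with the gains from temperature that Huang, Xia and Kong observe on particular tasks.

Our positive results concern designed noise and calibrated experts, and they are not a model of human behavior. They also assume a known prior and conditional independence.

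Three questions remain open. For $k\ge3$, we have not determined the exact exponent between the ranges $[M_r^-,M_r^+]$. We have not optimized the dependence on $k$ in Part 3. Finally, our responses for $r\ge3$ depend on $\varepsilon$, and we do not know whether they must.

## A Proofs for Theoretical Results

Constants in $O(\cdot)$ depend only on $k$. Interiors and affine functions on $\mathcal X$ are taken relative to the hyperplane $\sum_ix_i=k$. For $a:[M]\to\mathbb R$, write
$$\langle a\rangle_x=\sum_m\psi_m(x)\,a(m).$$
The *contrast* is $v_{ij}=(x_i-x_j)/(x_i+x_j)$, with $v_{ij}=0$ if $x_i=x_j=0$.

### A.1 The Envelope Condition

**Lemma A.1 (Supporting Function).** *Let $Y\subseteq\mathcal X$ be convex with $\mathbf 1$ in its interior. Suppose $F:Y\to\mathbb R$ satisfies $\mathbb E_\theta F\ge0$ for every structure supported in $Y$. Then $F\ge\ell$ on $Y$ for some affine $\ell$ with $\ell(\mathbf 1)=0$.*

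*Proof.* Let $\check F(x)$ be the infimum of $\mathbb EF$ over finitely supported distributions on $Y$ with mean $x$. Then $\check F$ is convex, $\check F\le F$, and $\check F(\mathbf 1)\ge0$. A convex function that is finite at an interior point of its domain has a subgradient there (Rockafellar, 1970, Theorems 7.2 and 23.4). This gives $F\ge\check F\ge\check F(\mathbf 1)+\ell\ge\ell$. ∎

**Lemma A.2 (Envelope).** *Let $g:\mathcal X^\circ\to\mathbb R$, $i\neq j$ and $\gamma\ge0$. Suppose $\mathbb E_ig\ge\gamma d_{ij}$ and $\mathbb E_jg\le-\gamma d_{ij}$ for every structure supported in $\mathcal X^\circ$. Then there is $\alpha\ge\gamma/2$ such that, on $\mathcal X^\circ$,*
$$\frac{\alpha(x_i-x_j)+\gamma\phi_{ij}}{x_i}\ \le\ g\ \le\ \frac{\alpha(x_i-x_j)-\gamma\phi_{ij}}{x_j}.$$

*Proof.* Lemma A.1 gives affine $\ell,\ell'$, vanishing at $\mathbf 1$, with $x_ig-\gamma\phi_{ij}\ge\ell$ and $x_jg+\gamma\phi_{ij}\le\ell'$. Eliminating $g$,
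$$x_i\ell'-x_j\ell\ \ge\ \gamma\phi_{ij}(x_i+x_j)\ \ge\ 0 .$$
The left side is a polynomial that attains its minimum $0$ at $\mathbf 1$. Its differential vanishes there, so $\ell'=\ell$.

Now $(x_i-x_j)\ell\ge0$ on $\mathcal X^\circ$. Approaching $\{x_i=x_j\}$ from both sides shows that $\ell$ vanishes on that hyperplane, so $\ell=\alpha(x_i-x_j)$. Finally, $\alpha(x_i-x_j)^2\ge\gamma\phi_{ij}(x_i+x_j)$, and letting $x_j/x_i\to0$ gives $\alpha\ge\gamma/2$. ∎

### A.2 Failure of Quantal Response

*Proof of Theorem 3.1, Part 1.*

**Deterministic and Continuous Responses.** Let $\mathcal R_i$ be the set of vectors $q_i(\theta)$ over informative $\theta$ supported in $\mathcal X^\circ$. It is nonempty and convex.

Suppose $\psi$ does not confuse two states, so that $\mathcal R_1\cap\mathcal R_2=\emptyset$. By proper separation (Rockafellar, 1970, Theorem 11.3), some affine function $H$ is nonnegative on $\mathcal R_1$, nonpositive on $\mathcal R_2$, and not identically zero on their union. Put $g=H\circ\psi$.

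Any structure in $\mathcal X^\circ$ becomes informative when mixed with an arbitrarily small amount of an informative one. Hence $\mathbb E_1g\ge0\ge\mathbb E_2g$ for all structures in $\mathcal X^\circ$. Lemma A.2 with $\gamma=0$ gives
$$\alpha\,(1-x_2/x_1)\ \le\ g\ \le\ \alpha\,(x_1/x_2-1)\qquad\text{on }\mathcal X^\circ .$$
Here $\alpha>0$. Otherwise $g=0$ on $\mathcal X^\circ$, and $H$ would vanish on $\mathcal R_1\cup\mathcal R_2$.

As $x_1/x_2\downarrow1$, the function $g$ takes positive values tending to zero. It therefore takes infinitely many values, so $\psi$ is not deterministic.

Also, $g=0$ where $x_1=x_2$, and $g\ge\alpha/2$ where $x_1=2x_2$. If $k\ge3$, both of these subsets of $\mathcal X^\circ$ accumulate at the vertex $ke_3$. So $\psi$ is not continuous.

**One Structure for All Temperatures.** Let $k\ge3$. On two signals, take
$$P_1=(\tfrac25,\tfrac35),\qquad P_2=(\tfrac35,\tfrac25),\qquad P_3=(0,1).$$
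Each further state always produces a signal of its own. The smallest distance is $d_{12}=1-2\sqrt6/5>1/50$.

We claim that in state 1, option 2 has a strictly larger expected share than option 1. If $\psi_i\propto w(p_i)$, the claim reads
$$\frac{2\,(w(.6)-w(.4))}{w(.6)+w(.4)+(k-2)w(0)}\ >\ \frac{3\,(w(.3)-w(.2))}{w(.5)+w(.3)+w(.2)+(k-3)w(0)} .$$

- For temperature sampling, this reduces to $2\cdot5^\beta>2^\beta+3^\beta$, which holds.
- For logit response with $0<\lambda<\infty$, put $\xi=e^{\lambda/5}>1$. The claim becomes
$$2\xi^2(\xi+1)(\xi^5+\xi^3+\xi^2+k-3)>3(\xi^6+\xi^4+k-2).$$
This holds because the left side is at least $4(\xi^7+\xi^5+\xi^4+k-3)$.
- For $\lambda=\infty$, options 1 and 2 have shares $0$ and $2/5$.

Under the fully revealing structure, option 1 strictly leads option 2 in state 1. So some mixture $\theta\in\Theta_{1/50}$ of the two structures gives these options equal shares in state 1.

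Let $\theta'$ be $\theta$ with states 1 and 2 exchanged. The responses commute with relabeling, so $q_2(\theta')$ is $q_1(\theta)$ with its first two coordinates exchanged. Thus $q_2(\theta')=q_1(\theta)$, and $N_\psi(1/50)=\infty$. The remaining case $\lambda=0$ is immediate, since that response is constant. ∎

### A.3 A Jury Theorem for All Signal Structures

*Proof of Theorem 3.1, Part 2.*

**The Margin.** We show that $y_i-y_j\ge1-\sqrt{x_j/x_i}$ whenever $x_i>0$. Let $t_1,t_2,\ldots\in[0,1]$ be the square roots of the consecutive ratios between $i$ and $j$ in the sorted order. If $x_i\ge x_j$, then
$$y_i-y_j=\sum_l(1-t_l)\ge1-\prod_lt_l=1-\sqrt{x_j/x_i}.$$
If $x_i<x_j$, then
$$y_j-y_i=\sum_l(1-t_l)\le-\sum_l\ln t_l=\ln\sqrt{x_j/x_i}\le\sqrt{x_j/x_i}-1 .$$
Hence $x_i(y_i-y_j)\ge x_i-\sqrt{x_ix_j}$ on all of $\mathcal X$. Taking $\mathbb E_\theta$ and multiplying by $2/D$ gives the margin.

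**The Error Bound.** In state $i$, let $a>b$ be the probabilities of voting for $i$ and $j$. By the Chernoff bound, $j$ receives at least as many votes as $i$ with probability at most
$$\inf_{t\ge1}\big(1+b(t-1)+a(t^{-1}-1)\big)^n=\big(1-(\sqrt a-\sqrt b)^2\big)^n .$$
Since $a-b\ge2\varepsilon/D$ and $a,b\le2/k$,
$$(\sqrt a-\sqrt b)^2\ge\frac{4\varepsilon^2/D^2}{8/k}\ge\frac{\varepsilon^2}{2k^3}.$$
A union bound over $j$ gives the stated error probability.

**Optimality.** Suppose a response has margin at least $\gamma d_{ij}$ for all structures and all pairs, where $\gamma>0$. Apply Lemma A.2 to $g=\psi_i-\psi_j$. For $x\in\mathcal X^\circ$ with $z=x_j/x_i\le1$,
$$\psi_i-\psi_j\ \ge\ \tfrac\gamma2(1-z)+\tfrac\gamma2(1-\sqrt z)^2=\gamma(1-\sqrt z).$$
At $x\propto(1,z,\dots,z^{k-1})$, this gives $\psi_l\ge(k-l)\gamma(1-\sqrt z)$. Summing over $l$ and letting $z\to0$ yields $\gamma D/2\le1$. ∎

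### A.4 Ballots versus Experts: Upper Bound

The case $r=1$ follows from Part 2. Let $r\ge2$ and $\varepsilon<1$, and set $K=\varepsilon^{-1/r}$.

**Lemma A.3 (Encoding).** *There are a response with $M_r^-$ ballots and scores $a_{ij}=-a_{ji}$ on those ballots such that, for all $x\in\mathcal X$,*
$$\langle a_{ij}\rangle_x=v_{ij},\qquad\langle a_{ij}^2\rangle_x=O\big(K(v_{ij}^2+\varepsilon)\big).$$

*Proof.* Put $u_l=K^{l-J}$ for $0\le l\le J$. Then $u_J=1$. Also $u_0^2=\varepsilon$ for even $r$, and $u_0^2=K\varepsilon$ for odd $r$.

**Base Ballots.** For even $r$, there is one base ballot, an abstention. All its scores are zero, and we set $y\equiv0$.

For odd $r$, there are $k$ base ballots $m\in[k]$, with scores
$$a_{ij}(m)=Du_0\big(\mathbb 1[m=i]-\mathbb 1[m=j]\big).$$
Here $y$ denotes the heights of the ladder with gap function $\delta(z)=\min\{1,\ln(1/z)/(2u_0)\}$.

In both cases, define the residual $R_{ij}=v_{ij}-u_0(y_i-y_j)$. It satisfies $|R_{ij}|\le k$.

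**Pair Ballots.** There is one ballot $(i,j,l)$ for each ordered pair $i\neq j$ and each $1\le l\le J$. Its scores are $a_{ij}=-a_{ji}=Dku_l$, and zero for all other pairs. The total number of ballots is $M_r^-$.

**The Response.** With probability $1/2$, the expert casts a base ballot, using the ladder when $r$ is odd. Otherwise she does the following.

1. She picks one of the $D/2$ unordered pairs uniformly, and orders it so that $R_{ij}\ge0$.
2. She finds the least $l\ge1$ with $R_{ij}\le ku_l$.
3. She casts $(i,j,l)$ with probability $R_{ij}/(ku_l)$, and otherwise casts a uniformly random base ballot.

**Moments.** Fix a pair and drop its subscripts. Base ballots contribute $u_0(y_i-y_j)$ to the mean, and pair ballots contribute $R$. So the mean is $v$.

Base ballots contribute at most $D^2K\varepsilon$ to the second moment. By the choice of $l$, pair ballots contribute
$$Dku_l|R|\ \le\ DK\,|R|\max\{|R|,ku_0\}.$$
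It remains to check that $|R|\max\{|R|,ku_0\}=O(v^2+\varepsilon)$.

- If $r$ is even, then $R=v$ and $u_0=\sqrt\varepsilon$, and the bound follows.
- If $r$ is odd and $|v|\le\tanh u_0$, no gap between $i$ and $j$ is clipped. Then $u_0(y_i-y_j)=\operatorname{artanh}v$. Since $|v|\le\tanh1$, we get $|R|=O(|v|^3)$, and the maximum is at most $k$.
- If $r$ is odd and $|v|>\tanh u_0$, then $u_0\le2|v|$. Both $|R|$ and $ku_0$ are at most $2k|v|$. ∎

*Proof of the upper bound in Part 3.* The aggregator outputs a state $i$ for which the total score $a_{ij}$ of the $n$ ballots is positive for every $j\ne i$. At most one such state exists. If there is none, the output is arbitrary.

Let $T=\frac12\mathbb E_\theta[(x_i+x_j)v_{ij}^2]$. Pointwise we have $\frac12(x_i+x_j)v_{ij}^2\ge\phi_{ij}$, so $T\ge\varepsilon$. Also $\mathbb E_i[v_{ij}^2]\le2T$. The identity
$$x_iv_{ij}=\tfrac12(x_i-x_j)+\tfrac12(x_i+x_j)v_{ij}^2$$
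gives $\mathbb E_i[v_{ij}]=T$.

By Lemma A.3, in state $i$ each score $a_{ij}$ has mean $T$ and second moment $O(KT)$. Chebyshev's inequality and a union bound give error probability $O(K/(n\varepsilon))$. Thus $n=O(K/\varepsilon)=O(\varepsilon^{-1-1/r})$ suffices. Ballots beyond $M_r^-$ are left unused. ∎

### A.5 Ballots versus Experts: Lower Bound

We first show that every successful scheme contains scores like those of Lemma A.3. We then count the ballots that such scores require. Let $h=\sqrt\varepsilon$ and
$$Q=\{x\in\mathcal X:\|x-\mathbf 1\|_\infty\le\tfrac12\}.$$

**Lemma A.4 (Decoding).** *There is $C_1\ge1$, depending only on $k$, with the following property. Suppose $\varepsilon$ is sufficiently small in terms of $k$, and $n=N_\psi(\varepsilon)<\infty$. Then there are $K\in[1,C_1n\varepsilon]$ and scores $a_{ij}=-a_{ji}:[M]\to\mathbb R$ such that, for all $x\in Q$,*
$$|\langle a_{ij}\rangle_x-v_{ij}|\le C_1(v_{ij}^2+h),\qquad\langle a_{ij}^2\rangle_x\le C_1K(v_{ij}^2+h^2).\tag{1}$$

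*Proof.* We treat each pair $i<j$ separately and take the largest $K$ at the end.

**Step 1: One Test for All Structures.** Let $q=q_i(\theta)$ and $q'=q_j(\theta')$, where $\theta,\theta'\in\Theta_\varepsilon$. Their $n$-fold products are at total variation distance at least $1/2$. Squared total variation is at most twice the squared Hellinger distance, and the latter is subadditive over products. Hence
$$\frac1{4n}\le\sum_m\big(\sqrt{q_m}-\sqrt{q'_m}\big)^2\le\sum_m\frac{(q_m-q'_m)^2}{q_m+q'_m}=\max_{b\in[-1,1]^M}\big[(2b-b^2)\cdot q-(2b+b^2)\cdot q'\big].$$
Here $b^2$ is taken coordinatewise, and terms with $q_m+q'_m=0$ are omitted.

The bracket is concave in $b$ and linear in $(q,q')$. The pairs $(q,q')$ form a convex set with compact closure. By the minimax theorem, a single $b$ makes the bracket at least $1/(4n)$ for all of them. So there is $\tau\in[-3,3]$ such that the functions
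$$g(x)=\langle2b-\tau\rangle_x,\qquad W(x)=\langle b^2\rangle_x\ge0$$
satisfy
$$\mathbb E_i[g-W]\ge\frac1{8n},\qquad\mathbb E_j[g+W]\le-\frac1{8n}\qquad\text{for all }\theta\in\Theta_\varepsilon .\tag{2}$$

**Step 2: An Approximate Envelope.** Let $S=\sup_Q(|g|+W)\le6$. Let $\theta^\circ$ be uniform on the $k$ points $\mathbf 1+\frac12(e_l-\mathbf 1/k)$, all of which lie in $Q$. Then $\theta^\circ\in\Theta_{\varepsilon_1}$ for some $\varepsilon_1=\varepsilon_1(k)>0$. Put $\eta=\varepsilon/\varepsilon_1$, and assume $\eta\le1/16$.

For any structure $\theta$ supported in $Q$, the mixture $(1-\eta)\theta+\eta\theta^\circ$ lies in $\Theta_\varepsilon$. By (2), expectations under $\theta$ satisfy
$$(1-\eta)\,\mathbb E_i[g-W]\ge\frac1{8n}-\eta S,\qquad(1-\eta)\,\mathbb E_j[g+W]\le\eta S-\frac1{8n}.$$
Taking $\theta$ to be the point mass at $\mathbf 1$ and subtracting gives $\eta S\ge1/(8n)$. Thus $K=6/S$ satisfies $1\le K\le48n\eta$.

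The same inequalities give $\mathbb E_i[g-W]\ge-2\eta S$ and $\mathbb E_j[g+W]\le2\eta S$. Apply Lemma A.1 on $Q$ to the functions $x_i\big(\frac{g-W}S+2\eta\big)$ and $x_j\big(2\eta-\frac{g+W}S\big)$. We obtain affine $\ell,\ell'$, vanishing at $\mathbf 1$, with
$$\frac{\ell}{x_i}-2\eta\ \le\ \frac{g-W}S\ \le\ \frac{g+W}S\ \le\ \frac{\ell'}{x_j}+2\eta\qquad\text{on }Q.\tag{3}$$
In particular, $\ell\le3$ and $\ell'\ge-3$ on $Q$. Since $Q$ is symmetric about $\mathbf 1$, we get $|\ell|,|\ell'|\le3$ on $Q$.

**Step 3: Locating $\ell$ and $\ell'$.** Write $x=\mathbf 1+t(e_i-e_j)+z$, where $z_i=z_j$ and $\sum_lz_l=0$. Write $\ell=\alpha t+\zeta(z)$ and $\ell'=\alpha't+\zeta'(z)$, with $\zeta,\zeta'$ linear. All coefficients are $O(1)$. Comparing the two ends of (3) gives
$$x_j\ell-x_i\ell'=(1+z_i)(\ell-\ell')-t(\ell+\ell')\le9\eta\qquad\text{on }Q.\tag{4}$$
We use (4) three times.

- Taking $t=0$ and both signs of $z$ gives $\|\zeta-\zeta'\|=O(\eta)$.
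- Taking $z=0$ and $t=\pm\sqrt\eta$ gives $|\alpha-\alpha'|=O(\sqrt\eta)$.
- Taking $\|z\|_\infty\le1/4$ and $t=\pm\sqrt\eta$, and using the previous two bounds, gives $\|\zeta+\zeta'\|=O(\sqrt\eta)$.

So on $Q$, both $\ell$ and $\ell'$ equal $\alpha t+O(\sqrt\eta)$, and $\ell-\ell'=O(|t|\sqrt\eta+\eta)$. The expression in (4) is therefore $O(t^2+\eta)$ in absolute value. The same holds for the difference between the two ends of (3).

Write $v=v_{ij}=t/(1+z_i)$. On $Q$ we have $|t|\le\frac32|v|$ and $t/x_i=v+O(v^2)$. Then (3) yields
$$\frac WS=O(v^2+\eta),\qquad\frac gS=\alpha v+O(v^2+\sqrt\eta).\tag{5}$$
Also, (3) shows that $(|g|+W)/S=O(|\alpha|+\sqrt\eta)$ on $Q$. The supremum of the left side is $1$. So for small $\varepsilon$, $|\alpha|$ is at least a positive constant depending only on $k$.

**Step 4: The Score.** Put $a_{ij}=(2b-\tau)/(\alpha S)$. The first bound in (1) follows from (5).

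At $x=\mathbf 1$, (3) gives $|g|+W\le2\eta S$. Since $\tau=2\langle b\rangle_{\mathbf 1}-g(\mathbf 1)$,
$$\tau^2\le8W(\mathbf 1)+2g(\mathbf 1)^2=O(\eta S).$$
Therefore
$$\langle a_{ij}^2\rangle_x\le\frac{8W(x)+2\tau^2}{\alpha^2S^2}=O\Big(\frac{v^2+\eta}{S}\Big)=O\big(K(v^2+h^2)\big).\qquad∎$$

Define the *weight* of a ballot as $A(m)=\max_{i\ne j}|a_{ij}(m)|$. Let $L$ be a sufficiently large constant depending only on $k$, and assume $h\le L^{-2}$. The *band at scale $w$* is
$$\mathcal B(w)=\{m:\ w/L<A(m)\le LKw\}.$$

**Lemma A.5 (Counting).** *Scores satisfying (1) with $K\ge1$ have the following properties.*

*(a) Some ballot has weight at most $L\sqrt K\,h$.*

*(b) At least $k$ ballots have weight at most $L^2Kh$.*

*(c) If $L^2\sqrt K\,h\le w\le1/L$, then $|\mathcal B(w)|\ge B$.*

*(d) If $L^3Kh\le w\le1/L$, then $|\mathcal B(w)|\ge D$.*

*Proof.* At $x=\mathbf 1$, (1) gives $\langle A^2\rangle_x\le DC_1Kh^2$. This proves (a).

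**Test Beliefs.** Let $U\subseteq[k]$ and $Lh\le w\le1/L$. Let $x^{U}\in Q$ be the belief proportional to $1+w$ on $U$ and to $1-w$ off $U$. Then $v_{ij}=w$ if $i\in U$ and $j\notin U$. If $U$ does not split the pair, then $v_{ij}=0$.

At $x^U$, (1) gives $\langle A^2\rangle\le DC_1Kw^2$. So ballots of weight above $LKw$ contribute at most $DC_1w/L$, in absolute value, to any mean score. The bias in (1) is at most $2C_1w/L$. Hence
$$\sum_{m:\,A(m)\le LKw}\psi_m(x^U)\,a_{ij}(m)=v_{ij}+O(w/L).\tag{6}$$

**Proof of (b).** Take $w=Lh$. Consider the cone in $\mathbb R^{k-1}$ generated by the vectors $(a_{ik}(m))_{i<k}$ over ballots with $A(m)\le L^2Kh$. Apply (6) with $U=\{1\},\dots,\{k\}$. The cone then contains vectors within $O(1/L)$ of
$$e_1,\ \dots,\ e_{k-1},\ -(e_1+\dots+e_{k-1}).$$
For large $L$, the origin is interior to their convex hull, so the cone is all of $\mathbb R^{k-1}$. This requires at least $k$ generators.

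**Serving a Demand.** For (c) and (d) we may assume $|\mathcal B(w)|\le D$, since $B\le D$. A *demand* is a triple $(U,i,j)$ with $i\in U$ and $j\notin U$.

Ballots of weight at most $w/L$ contribute at most $w/L$ to (6). So for every demand, the band contributes at least $w/2$, and some $m\in\mathcal B(w)$ has
$$\psi_m(x^U)\,a_{ij}(m)\ge\frac w{2D}.$$
We say that $m$ *serves* the demand.

Suppose $m$ serves $(U,i,j)$, and let $f$ be a pair that $U$ does not split. Write $\psi_m=\psi_m(x^U)$. By (1) and $w\ge L^2\sqrt K\,h$,
$$\psi_m\,a_f(m)^2\le C_1Kh^2<\frac{w^2}{4D^2}\le\psi_m\,a_{ij}(m)^2 .$$
Therefore
$$|a_f(m)|<a_{ij}(m).\tag{7}$$
Also $\psi_ma_{ij}(m)^2\le2C_1Kw^2$, so
$$\psi_m=\frac{(\psi_ma_{ij}(m))^2}{\psi_ma_{ij}(m)^2}\ge\frac1{8D^2C_1K}.$$
This gives $|a_f(m)|\le3DC_1Kh$. In case (d), it follows that
$$|a_f(m)|<\frac{w}{2D}.\tag{8}$$

**Random Cuts.** Choose $U$ uniformly among the subsets of $[k]$. The expected number of demands with this $U$ is $D/4$. We will bound the expected number that one ballot serves, using two facts about a graph on $[k]$ whose spanning forests have $\kappa$ edges. Call $\kappa$ its *rank*.

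- The probability that $U$ splits every edge is $2^{-\kappa}$ if the graph is bipartite, and $0$ otherwise. Requiring in addition that a given vertex lie in $U$ halves this probability.
- If the graph is bipartite, it has at most $e(\kappa)=\lfloor(\kappa+1)^2/4\rfloor$ edges. To see this, glue its components at one vertex to obtain a simple bipartite graph on $\kappa+1$ vertices.

Note also that a ballot can serve each pair in only one orientation, the one with $a_{ij}(m)>0$.

**Proof of (d).** Let $G_m$ be the graph of pairs $f$ with $|a_f(m)|\ge w/(2D)$. If $m$ serves $(U,i,j)$, then $\{i,j\}\in G_m$, and by (8), $U$ splits every edge of $G_m$.

If $G_m$ has rank $\kappa\ge1$, the expected number of demands served by $m$ is thus at most $e(\kappa)2^{-\kappa-1}$. This is at most $1/4$, because $e(\kappa)\le2^{\kappa-1}$. Every demand is served, so $|\mathcal B(w)|\ge D$.

**Proof of (c).** List the pairs $f_1,f_2,\dots$ in nonincreasing order of $|a_f(m)|$. By (7), $m$ can serve $f_l$ only if $U$ splits all of $f_1,\dots,f_l$. These pairs must then form a bipartite graph whose rank $\kappa$ satisfies $e(\kappa)\ge l$. So the expected number of demands served by $m$ is at most
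$$\sum_{\kappa\ge1}\big(e(\kappa)-e(\kappa-1)\big)2^{-\kappa-1}=\frac12\sum_{\kappa\ge1}\lceil\kappa/2\rceil\,2^{-\kappa}=\frac23 .$$
Hence $|\mathcal B(w)|\ge\lceil3D/8\rceil$, which equals $B$ when $k\ge3$. When $k=2$, the two orientations of the single pair need different ballots, so $|\mathcal B(w)|\ge2=B$. ∎

*Proof of the remaining statements in Part 3.* Choose $\varepsilon_0\le L^{-4}$ small enough for Lemma A.4. Let $\psi$ have $M$ ballots, with $n=N_\psi(\varepsilon)<\infty$. Lemma A.5(b) gives $M\ge k$, which proves the first statement. Now suppose $M\le M_r^+$.

**Even $r=2J$.** Put $w_l=(L^3K)^lh$ for $1\le l\le J$. The bands $\mathcal B(w_l)$ are disjoint, and they contain only ballots of weight above $L^2Kh$. If $w_J\le1/L$, then (b) and (d) give $M\ge k+JD>M_r^+$, a contradiction. So $(L^3K)^Jh>1/L$, and therefore
$$K\ge L^{-4}\varepsilon^{-1/r}.$$

**Odd $r=2J+1$.** Put $w_l=(L^3K)^lL^2\sqrt K\,h$ for $0\le l\le J$. These bands are disjoint, and they contain only ballots of weight above $L\sqrt K\,h$. If $w_J\le1/L$, then (a), (c) and (d) give $M\ge1+B+JD>M_r^+$, a contradiction. So $K^{J+1/2}h>L^{-3J-3}$, and therefore
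$$K\ge L^{-6}\varepsilon^{-1/r}.$$

In both cases, $K\le C_1n\varepsilon$ gives
$$n\ \ge\ \frac{1}{C_1L^{6}}\;\varepsilon^{-1-1/r}.$$
The constant depends only on $k$. This completes the proof of Theorem 3.1. ∎
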